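\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\na}{\nabla}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Post-sampling reweighting in high dimension:\\
Langevin trajectories determine the weights of the modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the modes of a target measure have been sampled separately, one would like to
recover their weights from the output alone. We show that the trajectory of the
ordinary Langevin sampler allows this in high dimension. For a class of modes
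containing all smooth log-concave measures, the free energy can be computed within
$\eps$ from $\exp(O(\ln^4(d\kappa/\eps)))$ recorded steps, where $d$ is the dimension
and $\kappa$ the condition number. No density estimate, no transition between modes and
no further evaluation of the energy is needed. The correlations along the trajectory
are essential: with $\kappa\leqslant d^2$, any method based on independent samples,
their energies and their forces needs $\exp(d^{\Omega(1)})$ of them. The main tool is
a nonlinear response expansion for which we give a radius of convergence that depends
neither on the dimension nor on the potential.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Weighting the modes after sampling.}
Let $U:\R^d\to\R$ be an energy whose Gibbs measure, proportional to $e^{-U}$, is
carried by a few well-separated modes. A local Markov chain Monte Carlo sampler
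explores the mode in which it starts and, on an affordable time scale, never leaves
it. Monmarch\'e~\cite{Monmarche} therefore separates three tasks: locating the modes,
sampling inside each of them, and weighting them. He asks how well the last one can be
done by pure post-processing, once the local runs are over.

The weight of a mode is proportional to $e^{-F}$, where the free energy $F$ is the
mean energy minus the entropy. The mean energy is an ordinary average, so the
difficulty lies in the entropy. The method of~\cite{Monmarche} obtains it from a
density estimate in each mode. Its analysis takes the densities, or their estimation
error, as given, and high dimension is left as the main open direction. In molecular
simulation, this is the old problem of reading an absolute entropy from an equilibrium
run. Counting coincidences along the trajectory~\cite{Ma} takes a time exponential in
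$d$, and the quasi-harmonic and two-phase formulas~\cite{Karplus,Lin} have a bias that
longer runs do not remove.

\paragraph{Our approach.}
We use the output of the sampler as a trajectory rather than as a cloud of points.
There are two results.
\begin{enumerate}
\item A quasi-polynomial number of steps of the unmodified Langevin algorithm
determines the free energy of a mode (Theorem~\ref{thm:main}), hence the weights
(Corollary~\ref{cor:weights}). The estimator is explicit. The modes need not be close
to Gaussian, nor have any parametric or low-dimensional structure.
\item For the same class of modes, $\exp(d^{1/21})$ independent samples with their
energies and forces do not determine the free energy, even up to a large error
(Theorem~\ref{thm:iid}).
\end{enumerate}
For the purpose of weighting, a perfect independent sampler is thus far less
informative than the Langevin chain that approximates it.

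The idea is to imagine the particle tied by a spring to a noisy copy of its initial
position. This leaves the equilibrium unchanged, and the mean squared displacement, as
a function of the stiffness, gives the entropy. The tethered paths are too different
from the recorded ones to be reached by importance sampling. We therefore connect the
two dynamics by a family indexed by $z\in[0,1]$, in which the anchor is allowed to
drift. All these dynamics preserve the same measure. We prove that their correlation
functions are holomorphic and bounded in a disc $|z|<R$, where $R>1$ depends on
neither $d$ nor $U$ (Proposition~\ref{prop:response}). Importance sampling gives
access to very small values of $z$, and a polynomial of polylogarithmic degree
extrapolates from there to $z=1$.

\paragraph{Organization of the work.}
After a review of earlier results, Section~\ref{sec:method} defines the estimator.
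Section~\ref{sec:analysis} contains the statements and their proofs, and
Section~\ref{sec:conclusion} lists what remains open.

\paragraph{Relation with other methods.}
If new simulations are allowed, log-concave normalizing constants can be computed in
polynomial time by annealing~\cite{GeLeeLu}; see~\cite{Agarwal} for multimodal targets.
Confinement methods~\cite{FrenkelLadd,Cecchini}, which are physically the closest to
ours, also simulate modified potentials. Importance and bridge sampling need a
reference measure that overlaps the mode, see~\cite{BlockShetty,Micaletto} for recent
bounds. Estimators based on generative models, such as~\cite{Rauscher}, must first
learn a function of $d$ variables. We know of no earlier post-processing method with a
quasi-polynomial guarantee for general smooth log-concave modes.

Several of our ingredients are classical. The entropy formula is the I-MMSE identity
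of Guo, Shamai and Verd\'u~\cite{GSV}. Random anchors are those of stochastic
localization and of the proximal sampler~\cite{EldanSL,LST}, and a drifting anchor is
a Markovian form of the generalized Langevin equation~\cite{OP}. Girsanov reweighting
of recorded paths is used in~\cite{Donati}. Extrapolation through a complex domain is
the principle of Barvinok's method~\cite{Barvinok}, which continues the logarithm of a
partition function and needs a zero-free region. Here the measure is fixed and only
the mobility varies, as in the analytic continuation method for composite
media~\cite{GP}, so that no such hypothesis is needed. To go beyond the values of $z$
for which the mobility is positive, we adapt the exponential weights of
Davies~\cite{Davies}.

The closest precedent for Theorem~\ref{thm:iid} is Eldan's proof that random points do
not determine the volume of a convex body~\cite{EldanVol}, from which we take the use
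of Poisson obstacles. With a smooth potential the samples feel the obstacles through
the forces. We hide this information by moment matching~\cite{WuYang}, with nodes at
the squares as in~\cite{Spalek}.

\section{The method}\label{sec:method}

\subsection{Prerequisite}

Each mode is processed on its own. Until Section~\ref{sec:modes}, $U$ is the energy of
one mode, and
\[
Z=\int_{\R^d}e^{-U},\qquad \mu=\frac{e^{-U}}Z,\qquad
S(\mu)=-\int_{\R^d}\mu\ln\mu,\qquad F=-\ln Z=\int_{\R^d}U\dd\mu-S(\mu).
\]
We write $\gamma=\mathcal N(0,I_d)$, and $C_P(\nu)$ for the best constant in the
Poincar\'e inequality $\mathrm{Var}_\nu f\leqslant C_P(\nu)\int|\na f|^2\dd\nu$.
Standard facts on reversible diffusions and functional inequalities are used as
in~\cite{BGL}. The letters $c,C$ denote positive universal constants, which may change
from line to line.

\begin{enumerate}
\item \textbf{Input data.} We are given
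$(x_j,U(x_j),\na U(x_j))_{0\leqslant j\leqslant N}$ along the unadjusted Langevin chain
\begin{equation}\label{eq:ULA}
x_{j+1}=x_j-h\na U(x_j)+\sqrt{2h}\,\xi_j,
\end{equation}
with independent $\xi_j\sim\gamma$. Local sampling is assumed to have succeeded, so
that $x_0\sim\mu$. An initial error in total variation is simply added to the failure
probabilities below.

\item \textbf{Regularity of the mode.} For $s>0$ and $y\in\R^d$, let $\mu_{s,y}$ be
the probability density proportional to $e^{-U(x)-s|x-y|^2/2}$. We assume that, for
known $\kappa,\Lambda\geqslant1$,
\begin{equation}\label{eq:hyp}
\na U\text{ is $1$-Lipschitz},\qquad C_P(\mu)\leqslant\kappa,\qquad
C_P(\mu_{s,y})\leqslant\frac\Lambda s\quad\text{for all }s,y.
\end{equation}
The value $1$ of the Lipschitz constant only fixes the unit of length. If $U$ is
convex, then $\Lambda=1$. If it is strongly convex, $\kappa$ can be taken to be its
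condition number. If $U$ is the sum of a convex function and a function of oscillation
$b$, then $\Lambda=e^b$ is admissible. Since~\eqref{eq:hyp} tensorizes, it also allows
non-convexity in all $d$ directions with $\Lambda$ independent of $d$.

\item \textbf{Parameters.} For a target accuracy $\eps\in(0,1)$, set
\begin{equation}\label{eq:param}
M=\Big\lceil\frac{10\,d\kappa\Lambda}{\eps}\Big\rceil,\qquad \tau=6\Lambda\ln M,\qquad
\delta=M^{-5},\qquad n=\lceil1000\,\tau^2\ln M\rceil,
\end{equation}
and let $\mathcal S=\{jM^{-2}:1\leqslant j\leqslant M^4\}$ be a grid of stiffnesses.
Note that $2\leqslant\tau\leqslant M^2/4$.
\end{enumerate}

\subsection{The extrapolation problem}

\paragraph{Parametrization.}
For $s>0$ and $z\in[-1,1]$, put $a=z\sqrt s$ and $\theta=(1-z^2)s$. The
\emph{tethered dynamics} is
\begin{equation}\label{eq:tether}
\begin{aligned}
\dd X^z_u&=-\na U(X^z_u)\dd u+aV^z_u\dd u+\sqrt2\,\dd B_u,\\
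\dd V^z_u&=-a\,\dd X^z_u-\theta V^z_u\dd u+\sqrt{2\theta}\,\dd B'_u,
\end{aligned}
\qquad (X_0^z,V_0^z)\sim\mu\otimes\gamma,
\end{equation}
where $B,B'$ are independent Brownian motions. It is never simulated. With adjoints
taken in $L^2(\mu\otimes\gamma)$, its generator is
\begin{equation}\label{eq:gen}
-(\na_x-a\na_v)^*(\na_x-a\na_v)-\theta\,\na_v^*\na_v,
\end{equation}
so it is stationary and reversible for every $z$. For $z=0$, $X^z$ is the Langevin
diffusion. For $z=1$, the anchor $Y=X^1_u+V^1_u/\sqrt s$ does not move. Given $Y$, the
process $X^1$ is then the stationary Langevin diffusion of $\mu_{s,Y}$.

\paragraph{Objective.}
For $(X,V)\sim\mu\otimes\gamma$, let
\[
Y_s=X+V/\sqrt s,\qquad m(s)=\E\,\big|X-\E[X\mid Y_s]\big|^2.
\]
The function $m$ is non-increasing and bounded by $d\kappa$. By~\cite{GSV}, the mutual
information between $X$ and $Y_s$ is $\frac12\int_0^sm$, that is,
\begin{equation}\label{eq:IMMSE}
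S(\mu)=\E\,S(\mu_{s,Y_s})+\frac12\int_0^sm(s')\dd s'.
\end{equation}
For large $s$ the first term is essentially known, so we only need $m$. For
$s\in\mathcal S$, set $\ell=\lceil\tau/(sh)\rceil$, $t=\ell h$ and
\[
\varphi_s(z)=\tfrac12\,\E\,|X_t^z-X_0^z|^2.
\]
When $z=1$, the two end points are almost independent given the anchor, so that
$\varphi_s(1)\simeq m(s)$.

\paragraph{Reweighting.}
Fix $s\in\mathcal S$ and $z\in[0,\delta]$. Cut the recorded trajectory into
$\lfloor N/\ell\rfloor$ consecutive segments of $\ell$ steps. On each segment,
relabelled $x_0,\dots,x_\ell$, draw fresh independent variables $v_0,\xi'_j\sim\gamma$
and compute
\begin{align}
v_{j+1}&=e^{-\theta h}v_j+\sqrt{1-e^{-2\theta h}}\,\xi_j'-a(x_{j+1}-x_j),\label{eq:v}\\
L_h&=\sum_{j=0}^{\ell-1}\Big[\frac a2\,v_j\cdot\big(x_{j+1}-x_j+h\na U(x_j)\big)
-\frac{a^2h}4|v_j|^2\Big].\label{eq:Lh}
\end{align}
Let $\widehat\varphi_s(z)$ be the average over the segments of
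$\frac12|x_\ell-x_0|^2\min(e^{L_h},h^{-1/4})$.

\paragraph{Extrapolation.}
Take the nodes $z_i=i\delta/n$, $0\leqslant i\leqslant n$, and the Lagrange
coefficients $\lambda_i=\prod_{j\neq i}(1-z_j)/(z_i-z_j)$. The output is
\begin{equation}\label{eq:Fhat}
\widehat F=\frac1N\sum_{j=0}^{N-1}U(x_j)-\frac d2\ln\frac{2\pi e}{M^2}
-\frac1{2M^2}\sum_{s\in\mathcal S}\sum_{i=0}^n\lambda_i\,\widehat\varphi_s(z_i).
\end{equation}
It is computed with at most $NM^C$ operations on real numbers, and uses $U$ and
$\na U$ only at the recorded points.

\section{Analysis}\label{sec:analysis}

\subsection{Case with an arbitrary potential}

The following property of~\eqref{eq:tether} involves no convexity and no mixing.

\begin{proposition}\label{prop:response}
Assume only that $\na U$ is Lipschitz and $Z<\infty$. Let $s,t>0$ with
$st\geqslant2$, and let $f\in L^2(\mu)$ be real. The function
\[
\Gamma(z)=\E\big[f(X_0^z)f(X_t^z)\big],\qquad z\in[-1,1],
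\]
extends holomorphically to the disc $|z|<R:=\exp\big(1/(4s^2t^2)\big)$, and
$|\Gamma|\leqslant\|f\|_{L^2(\mu)}^2$ on this disc.
\end{proposition}

\begin{proof}
We work in the complex space $L^2(\mu\otimes\gamma)$, and see $f$ as a function of
$(x,v)$ that does not depend on $v$. For $z\in\mathbb C$ and
$g,\tilde g\in H^1(\mu\otimes\gamma)$, set
\[
\mathcal E_z(g,\tilde g)=\langle\na_xg,\na_x\tilde g\rangle
+s\langle\na_vg,\na_v\tilde g\rangle
-z\sqrt s\,\big(\langle\na_vg,\na_x\tilde g\rangle
+\langle\na_xg,\na_v\tilde g\rangle\big).
\]
Since $a^2+\theta=s$, for $z\in(-1,1)$ this is the Dirichlet form of~\eqref{eq:gen},
and its form norm is equivalent to the $H^1$ norm.

Write $g=\sum_{j\geqslant0}g_j$, where $g_j$ collects the Hermite polynomials of total
degree $j$ in $v$. The operator $\na_x$ preserves the degree, $\na_v$ lowers it by
one, and $\|\na_vg_j\|^2=j\|g_j\|^2$. Let $\mathcal H_r$ be the closed subspace of
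functions of degree at most $r$. On $\mathcal H_r\cap H^1$, the term of
$\mathcal E_z(g,g)$ that contains $z$ has modulus at most
$\frac12\|\na_xg\|^2+2|z|^2sr\|g\|^2$. The restrictions of $\mathcal E_z$ to this
domain are therefore closed and sectorial, locally uniformly in $z\in\mathbb C$. The
associated operators $A_{z,r}$ form a holomorphic family of type~(B)
\cite[Section VII.4]{Kato}: their resolvents are holomorphic in $z$. So is the
analytic semigroup $e^{-tA_{z,r}}$, which is a contour integral of the resolvent.
Hence
\[
\Gamma_r(z)=\langle e^{-tA_{z,r}}f,f\rangle
\]
is an entire function. We now bound it uniformly in $r$.

Let $|z|\leqslant R$ and $g(u)=e^{-uA_{z,r}}f$. For $u\in[0,t]$, define
\[
\sigma(u)=\frac1{st}\Big(1-\frac{2u}t\Big),\qquad
Q(u)=\sum_{j=0}^re^{2j\sigma(u)}\|g_j(u)\|^2,
\]
and put $\alpha_j=e^{j\sigma}\|\na_xg_j\|$ and
$\beta_j=e^{j\sigma}\sqrt{sj}\,\|g_j\|$. With $\tilde g=\sum_je^{2j\sigma}g_j$, we have
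for $u>0$
\[
\frac12Q'=\frac{\sigma'}s\sum_j\beta_j^2-\mathrm{Re}\,\mathcal E_z(g,\tilde g).
\]
The first two terms of $\mathcal E_z(g,\tilde g)$ add up to
$\sum_j(\alpha_j^2+\beta_j^2)$. The last one only pairs $\na_xg_j$ with
$\na_vg_{j+1}$, so its modulus is at most
\begin{align*}
R\sqrt s\sum_j\big(e^{2j\sigma}+e^{2(j+1)\sigma}\big)\|\na_xg_j\|\,\|\na_vg_{j+1}\|
&=2R\cosh\sigma\sum_j\alpha_j\beta_{j+1}\\
&\leqslant\sum_j\alpha_j^2+R^2\cosh^2\sigma\sum_j\beta_j^2.
\end{align*}
Let $\eta=(st)^{-2}\leqslant1/4$. Then $\sigma'/s=-2\eta$, $R^2=e^{\eta/2}$ and
$\cosh^2\sigma\leqslant e^{\sigma^2}\leqslant e^\eta$. It follows that
\[
\frac12Q'\leqslant\big(e^{3\eta/2}-1-2\eta\big)\sum_j\beta_j^2\leqslant0,
\]
where the last inequality holds by convexity in $\eta$, because $e^{3/8}<3/2$. As $f$
has degree $0$, we have $Q(0)=\|f\|^2$ and
\[
|\Gamma_r(z)|=|\langle g_0(t),f\rangle|\leqslant\sqrt{Q(t)}\,\|f\|\leqslant\|f\|^2.
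\]

Now fix $z\in(-1,1)$, and let $A_z$ be the self-adjoint operator of $\mathcal E_z$ on
the whole space. For $\lambda>0$, $(\lambda+A_{z,r})^{-1}f$ is the orthogonal
projection of $(\lambda+A_z)^{-1}f$ on $\mathcal H_r\cap H^1$ for the scalar product
$\lambda\langle\cdot,\cdot\rangle+\mathcal E_z$. These subspaces increase to a dense
subspace of $H^1$, so the projections converge to $(\lambda+A_z)^{-1}f$. The spectral
measures of $f$, which all have mass $\|f\|^2$, thus converge weakly, and
$\Gamma_r(z)\to\Gamma(z)$. By Vitali's theorem, $\Gamma_r$ converges in the disc
$|z|<R$ to a holomorphic function bounded by $\|f\|^2$, which equals $\Gamma$ on
$(-1,1)$.

It also equals $\Gamma$ at $\pm1$, because $\Gamma$ is continuous on $[-1,1]$. For
bounded Lipschitz $f$, this continuity follows from Gr\"onwall's lemma applied
to~\eqref{eq:tether}. The general case follows by density, since $X_0^z$ and $X_t^z$
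have law $\mu$ for every $z$.
\end{proof}

\subsection{Case with one mode}

\begin{theorem}\label{thm:main}
There is a universal constant $C_0$ with the following property. Assume~\eqref{eq:hyp},
let $\eps\in(0,1)$, and let $M$ be as in~\eqref{eq:param}. If
\[
N\geqslant\exp\big(C_0\Lambda^2\ln^4M\big),\qquad h=N^{-2/3},
\]
then the estimator~\eqref{eq:Fhat}, computed on the chain~\eqref{eq:ULA} with
$x_0\sim\mu$, satisfies
\[
\PP\big(|\widehat F-F|>\eps\big)\leqslant\eps.
\]
\end{theorem}

\begin{proof}
For $C_0$ large enough and every $s\in\mathcal S$, we have $sh\leqslant1$ and
$\ell\leqslant N$. In particular,
\begin{equation}\label{eq:ranges}
\tau\leqslant st\leqslant2\tau,\qquad M^{-2}\leqslant t\leqslant M^4.
\end{equation}

\emph{Step 1: the deterministic error.}
Let $\overline F$ be given by~\eqref{eq:Fhat} with $\int U\dd\mu$ and $\varphi_s$ in
place of their estimates. We show that $|\overline F-F|\leqslant\eps/2$.

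For $s>1$, the Hessian of $-\ln\mu_{s,y}$ lies between $s-1$ and $s+1$. The covariance
of $\mu_{s,y}$ is thus at most $I_d/(s-1)$, and its Fisher information is at most
$d(s+1)$. By the maximal entropy property of Gaussian laws and Stam's inequality,
\[
\frac d2\ln\frac{2\pi e}{s+1}\leqslant S(\mu_{s,y})\leqslant\frac d2\ln\frac{2\pi e}{s-1}.
\]
Apply~\eqref{eq:IMMSE} with $s=M^2$, and compare the integral of the monotone function
$m$ with its Riemann sum. This gives
\begin{equation}\label{eq:riemann}
\Big|S(\mu)-\frac d2\ln\frac{2\pi e}{M^2}-\frac1{2M^2}\sum_{s\in\mathcal S}m(s)\Big|
\leqslant\frac{2d\kappa}{M^2}.
\end{equation}

Given its anchor $Y$, the process $X^1$ is stationary and reversible, with spectral
gap at least $s/\Lambda$. Therefore
\begin{equation}\label{eq:relax}
0\leqslant m(s)-\varphi_s(1)=\E\,\mathrm{tr}\,\mathrm{Cov}(X_0^1,X_t^1\mid Y)
\leqslant e^{-st/\Lambda}m(s)\leqslant M^{-5}.
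\end{equation}

Let $\rho=1/(20\tau^2)$, so that $\delta\leqslant\rho/2$. Apply
Proposition~\ref{prop:response} to the centered coordinate functions.
By~\eqref{eq:ranges}, $\varphi_s$ is holomorphic in a neighborhood of the disc
$|z|\leqslant1+\rho$, and $|\varphi_s|\leqslant2d\kappa\leqslant M$ there. Hermite's
formula for the interpolation error reads
\[
\varphi_s(1)-\sum_{i=0}^n\lambda_i\varphi_s(z_i)
=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1+\rho}\frac{\varphi_s(\zeta)}{\zeta-1}
\prod_{i=0}^n\frac{1-z_i}{\zeta-z_i}\,\dd\zeta.
\]
On the contour, $|\zeta-z_i|\geqslant1+\rho/2$. The error is therefore at most
$2M\rho^{-1}e^{-n\rho/4}\leqslant M^{-6}$. Together with~\eqref{eq:riemann}
and~\eqref{eq:relax}, this yields
$|\overline F-F|\leqslant2d\kappa M^{-2}+M^{-3}\leqslant\eps/2$. We also record that
\begin{equation}\label{eq:amplify}
\sum_{i=0}^n|\lambda_i|\leqslant\sum_{i=0}^n\frac{(n/\delta)^n}{i!\,(n-i)!}
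\leqslant\Big(\frac{2e}\delta\Big)^n\leqslant\exp\big(C\Lambda^2\ln^4M\big).
\end{equation}

In Steps 2 to 4 we replace the data $x_j$ by $X_{jh}$, where
$\dd X_u=-\na U(X_u)\dd u+\sqrt2\,\dd B_u$ and $X_0\sim\mu$. We fix $s\in\mathcal S$
and $z\in[0,\delta]$, and write $\|\cdot\|_p$ for the $L^p$ norm of a random variable
or vector.

\medskip
\emph{Step 2: the importance weight.}
Let $O$ be a stationary Ornstein--Uhlenbeck process with rate $\theta$ and law
$\gamma$, independent of $X$. Set
\[
V_u=O_u-a\int_0^ue^{-\theta(u-u')}\dd X_{u'},\qquad
L=\frac a{\sqrt2}\int_0^tV_u\cdot\dd B_u-\frac{a^2}4\int_0^t|V_u|^2\dd u.
\]
Then $(X,V)$ solves the second equation of~\eqref{eq:tether}. Let $\xi\sim\gamma$. For
an integer $p\geqslant1$, an integration by parts gives
\[
\int|\na U|^{2p}\dd\mu=\int\mathrm{div}\big(|\na U|^{2p-2}\na U\big)\dd\mu
\leqslant(d+2p-2)\int|\na U|^{2p-2}\dd\mu.
\]
All these integrals are finite, since the Poincar\'e inequality implies exponential
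tails. Hence $\|\na U(X_u)\|_{2p}\leqslant\|\xi\|_{2p}$. For a deterministic function
$k$, we deduce
\begin{equation}\label{eq:kernel}
\Big\|\int k(u)\,\dd X_u\Big\|_{2p}
\leqslant\Big(\int|k|+\Big(2\int k^2\Big)^{1/2}\Big)\|\xi\|_{2p}.
\end{equation}
Our parameters satisfy $at\leqslant2\tau\delta M\leqslant M^{-2}$ and
$a^2t\leqslant2\tau\delta^2\leqslant M^{-8}$. Thus
$\|V_u\|_{2p}\leqslant2\|\xi\|_{2p}$ for $u\leqslant t$, and
$14a^2t\leqslant1/(16d)$. Jensen's inequality in time gives
\[
\E\exp\Big(14a^2\int_0^t|V_u|^2\dd u\Big)\leqslant\E\,e^{|\xi|^2/(4d)}\leqslant\sqrt2.
\]
In particular Novikov's condition holds. By Girsanov's theorem, $(X,V)$
solves~\eqref{eq:tether} on $[0,t]$ under $e^L\PP$, so that
\begin{equation}\label{eq:unbiased}
\varphi_s(z)=\E[\Phi e^L],\qquad\text{where }\Phi=\tfrac12|X_t-X_0|^2.
\end{equation}
Write $L=\mathcal M-\frac12\langle\mathcal M\rangle$, with $\mathcal M$ the stochastic
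integral. The Cauchy--Schwarz inequality and~\eqref{eq:kernel} give
\begin{equation}\label{eq:moments}
\E\,e^{4L}\leqslant\big(\E\,e^{8\mathcal M-32\langle\mathcal M\rangle}\big)^{1/2}
\big(\E\,e^{28\langle\mathcal M\rangle}\big)^{1/2}\leqslant2,\qquad
\|\Phi\|_4\leqslant M^C.
\end{equation}

\medskip
\emph{Step 3: discretization of the weight.}
Take for $v_0$ and $\xi'_j$ the initial value and the normalized innovations of
$(O_{jh})_j$. Put $\bar u=h\lfloor u/h\rfloor$ and $\overline V_u=v_{\bar u/h}$.
Solving the recursion~\eqref{eq:v}, we find
\[
\overline V_u-V_u=O_{\bar u}-O_u-a\int_0^uk_u(u')\dd X_{u'},
\]
where $k_u$ is deterministic, $|k_u|\leqslant2\theta h$ on $[0,\bar u)$, and
$|k_u|\leqslant1$ on $[\bar u,u]$. By~\eqref{eq:kernel} and $\theta\leqslant M^2$,
both $\|\overline V_u-V_u\|_4$ and $\|X_u-X_{\bar u}\|_4$ are at most $M^C\sqrt h$.
Formula~\eqref{eq:Lh} can be written as
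\[
L_h=\frac a{\sqrt2}\int_0^t\overline V_u\cdot\dd B_u
-\frac{a^2}4\int_0^t|\overline V_u|^2\dd u
-\frac a2\int_0^t\overline V_u\cdot\big(\na U(X_u)-\na U(X_{\bar u})\big)\dd u.
\]
It\^o's isometry and the Cauchy--Schwarz inequality then give
$\|L_h-L\|_2\leqslant M^C\sqrt h$. Moreover,
\[
\big|\min(e^{L_h},h^{-1/4})-e^L\big|\leqslant h^{-1/4}|L_h-L|+h^{1/4}e^{2L}.
\]
Using~\eqref{eq:moments}, we conclude that
\begin{equation}\label{eq:disc}
\E\Big[\Phi\,\big|\min(e^{L_h},h^{-1/4})-e^L\big|\Big]\leqslant M^Ch^{1/4}.
\end{equation}

\medskip
\emph{Step 4: averaging over the segments.}
Let $\Theta_i$ be the value of $\Phi e^L$ on the $i$-th segment. It depends only on
the path during this segment and on auxiliary variables that are independent from one
segment to another. The Markov property and the spectral gap of $\mu$ give, for $i<j$,
\[
|\mathrm{Cov}(\Theta_i,\Theta_j)|\leqslant e^{-(j-i-1)t/\kappa}\,\mathrm{Var}\,\Theta_1.
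\]
There are at least $Nh/(2t)$ segments. By~\eqref{eq:ranges} and~\eqref{eq:moments}, the
average of the $\Theta_i$ has variance at most $M^C/(Nh)$. With~\eqref{eq:unbiased}
and~\eqref{eq:disc}, we obtain
\[
\E\,|\widehat\varphi_s(z)-\varphi_s(z)|\leqslant M^C\big(h^{1/4}+(Nh)^{-1/2}\big)
=2M^CN^{-1/6}.
\]
The empirical mean of $U$ obeys the same bound, since
$\mathrm{Var}_\mu U\leqslant d\kappa$ and its correlations decay at rate $1/\kappa$.
By~\eqref{eq:amplify},
\[
\E\,|\widehat F-\overline F|\leqslant\exp\big(C\Lambda^2\ln^4M\big)N^{-1/6}
\leqslant\eps^2/4
\]
if $C_0$ is large enough. Step 1 and Markov's inequality show that
$\PP(|\widehat F-F|>\eps)\leqslant\eps/2$ for the data $(X_{jh})_j$.

\medskip
\emph{Step 5: return to the chain.}
We compare the diffusion with the Euler scheme by Girsanov's formula, in the manner
of~\cite{Dalalyan}. Stationarity and reversibility give
$\E|X_u-X_{\bar u}|^2\leqslant2dh$. The relative entropy of the law of
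$(X_{jh})_{j\leqslant N}$ with respect to that of $(x_j)_{j\leqslant N}$ is thus at
most
\begin{equation}\label{eq:euler}
\frac14\int_0^{Nh}\E\,|\na U(X_u)-\na U(X_{\bar u})|^2\dd u
\leqslant\frac{dNh^2}2=\frac d2N^{-1/3}.
\end{equation}
By Pinsker's inequality, these laws are within $\eps/2$ in total variation, which ends
the proof.
\end{proof}

\begin{remark}[A one-sided bound]
The condition on $\mu_{s,y}$ in~\eqref{eq:hyp} is used only for the upper bound
in~\eqref{eq:relax}. Without it, $\Lambda$ is just a tuning parameter, and the proof
still gives $\widehat F\geqslant F-\eps$ with probability at least $1-\eps$. The
estimator of~\cite{Monmarche} for separated modes errs on the other side. Evaluated on
held-out samples with a fitted density $\nu$, it has mean
$\int(U+\ln\nu)\dd\mu=F-\mathrm{KL}(\mu|\nu)$.
\end{remark}

\subsection{Case with separated modes}\label{sec:modes}

Now let $U\in\mathcal C^1(\R^d)$ be the multimodal energy, and let
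$\mathcal D_1,\dots,\mathcal D_K$ be disjoint open sets. We want the probability vector
$q$ with $q_k\propto\int_{\mathcal D_k}e^{-U}$. Assume that $U$ coincides on
$\mathcal D_k$ with a potential $U_k$ that satisfies~\eqref{eq:hyp}. Let $\mu_k$ and
$F_k$ be the Gibbs measure and the free energy of $U_k$.

\begin{corollary}\label{cor:weights}
Let $\eps,N,h$ be as in Theorem~\ref{thm:main}, and assume that
$\mu_k(\mathcal D_k^c)\leqslant\eps/(N+1)$ for all $k$. For each $k$, run the
chain~\eqref{eq:ULA} for the energy $U$ from $x_0\sim\mu_k$, and compute
$\widehat F_k$ by~\eqref{eq:Fhat}. With probability at least $1-3K\eps$, the
probability vector $p_k\propto e^{-\widehat F_k}$ satisfies
\[
\max_k\Big|\ln\frac{p_k}{q_k}\Big|\leqslant3\eps.
\]
\end{corollary}

\begin{proof}
Driven by the same noise, the chains for $U$ and $U_k$ produce the same data until
they leave $\mathcal D_k$. By~\eqref{eq:euler} and a union bound for the stationary
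diffusion, they leave it with probability at most $3\eps/2$. By
Theorem~\ref{thm:main}, $|\widehat F_k-F_k|\leqslant\eps$ for all $k$ with the stated
probability. We have $\int_{\mathcal D_k}e^{-U}=e^{-F_k}\mu_k(\mathcal D_k)$ and
$e^{-\eps}\leqslant\mu_k(\mathcal D_k)\leqslant1$. Hence all the numbers
$-\widehat F_k-\ln\int_{\mathcal D_k}e^{-U}$ lie in $[-\eps,2\eps]$, and it remains to
normalize.
\end{proof}

The error is relative, so it also controls very light modes. The separation condition
expresses metastability: no transition is observed during the run. For instance,
suppose that $\mu_k(\mathcal D_k^c)\leqslant e^{-d^c}$, that $\Lambda$ is bounded and
that $\kappa/\eps$ is polynomial in $d$. Then the condition holds for large $d$, with
the smallest admissible $N$.

\subsection{Case with independent samples}

We finally show that the trajectory cannot be replaced by independent draws.

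\begin{theorem}\label{thm:iid}
Let $d$ be large enough and $N\leqslant\exp(d^{1/21})$. Let $\widehat F$ be any
estimator, possibly randomized, based on
$(x_j,U(x_j),\na U(x_j))_{1\leqslant j\leqslant N}$, where the $x_j$ are independent
with law $\mu$. There is a $1$-strongly convex potential $U$, with $d^2$-Lipschitz
gradient, such that
\[
\PP\big(|\widehat F-F|>d^{1/100}\big)\geqslant\frac13.
\]
\end{theorem}

After a change of the unit of length, these potentials satisfy~\eqref{eq:hyp} with
$\kappa=d^2$ and $\Lambda=1$. By Theorem~\ref{thm:main}, $\exp(C\ln^4d)$ Langevin steps
give their free energy within $1/d$.

\begin{proof}
We construct two random potentials that produce almost the same data but have
different free energies. Put $r=\lfloor d^{1/20}\rfloor$, $T=2r^6$ and $A=r^{1/4}$.
All estimates are for large $r$.

\medskip
\emph{Step 1: two intensities that almost agree near $T$.}
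For $1\leqslant l\leqslant r$, let
\[
c_l=2(-1)^{l+1}\binom{2r}{r+l}\Big/\binom{2r}r,\qquad \omega_l=\frac{l^2}{2r^2},\qquad
j_l=T(1-\omega_l)=T-r^4l^2.
\]
A finite difference of order $2r$ vanishes on polynomials of lower degree, and
$\binom{2r}r\geqslant4^r/(2\sqrt r)$. Hence
\begin{equation}\label{eq:match}
\sum_lc_l=1,\qquad\sum_lc_l\omega_l^k=0\quad(1\leqslant k<r),\qquad
\sum_l|c_l|\leqslant2\sqrt r.
\end{equation}
For $y>0$, define
\[
b_l(y)=\omega_l\,e^{-(y-T)}(y/T)^{j_l},\qquad
b_\pm=A\sum_{l:\ \pm c_l>0}|c_l|\,b_l.
\]
We have $b_l(y)\leqslant\omega_le^{-\omega_l(y-T)}$. For $y\geqslant T$, the reverse
inequality holds after multiplying the right side by $1-(y-T)^2/(2T)$. Therefore
$1-2r^{-2}\leqslant\int_T^\infty b_l\leqslant1$ and $\int_{T-1}^\infty b_l\leqslant2$,
which gives
\begin{equation}\label{eq:gap}
\int_{T-1}^\infty(b_++b_-)\leqslant4r^{3/4},\qquad
\Delta:=\int_T^\infty(b_+-b_-)=A+o(1).
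\end{equation}
With $w=T\ln(y/T)$, we can write
\[
(b_+-b_-)(y)=A\,e^{-(y-T)}(y/T)^T\sum_lc_l\,\omega_le^{-\omega_lw},
\]
where $e^{-(y-T)}(y/T)^T\leqslant1$. If $|y-T|\leqslant1$, then
$|\omega_lw|\leqslant1$. Taylor's formula and~\eqref{eq:match} give
\begin{equation}\label{eq:flat}
\sup_{[T-1,T+1]}|b_+-b_-|\leqslant\frac{eA\sqrt r}{(r-1)!}\leqslant e^{-r}.
\end{equation}

\medskip
\emph{Step 2: the potentials.}
Fix a sign $\pm$. For each $l$ with $\pm c_l>0$, draw a Poisson number, of mean
$n_l=A|c_l|\int_0^\infty b_l$, of independent standard Gaussian matrices of size
$(2j_l+2)\times d$. Since $j_l!\leqslant T^{j_l}$, we have
$\sum_ln_l\leqslant2r^{3/4}e^T$. For each matrix $G$ let $y_G(x)=|Gx|^2/(2d)$, and set
\[
f(x)=\sum_G\psi\big(y_G(x)\big),\qquad\psi(y)=d\,\big(\sqrt y-\sqrt T\big)_+^2.
\]
Each term is convex, with a $\|G\|^2$-Lipschitz gradient. Say that $G$ is
\emph{active} at $x$ if $y_G(x)>T$. Only the active matrices contribute to $f(x)$ and
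$\na f(x)$.

Put $\varrho=|x|^2/d$. For fixed $x\neq0$ and a matrix of type $l$, the variable
$y_G(x)/\varrho$ has the Gamma law of shape $j_l+1$, whose density is proportional to
$b_l$. The numbers $y_G(x)$ thus form a Poisson process with intensity
$b_\pm(y/\varrho)/\varrho$. The shell
$\Sigma=\{x:|\varrho-1|\leqslant1/(2T)\}$ satisfies
$\gamma(\Sigma^c)\leqslant e^{-cr^8}$. By~\eqref{eq:gap}, the number of matrices active
at a given $x\in\Sigma$ is Poisson with mean at most $4r^{3/4}$. Hence the set $E$ of
points with at most $r$ active matrices satisfies
\begin{equation}\label{eq:E}
\E\,\gamma(E^c)\leqslant2e^{-r}.
\end{equation}

Call $G$ \emph{good} if $\|G\|^2\leqslant d(1+1/T)$. The Gaussian bound
$\PP(\|G\|>\sqrt d+\sqrt{2T}+u)\leqslant e^{-u^2/2}$ shows that a given matrix is good
with probability at least $1-e^{-cr^8}$. All of them are therefore good with
probability at least $1-e^{-r}$. Suppose that this is the case, and let $x,x'\in E$.
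The sum of the at most $2r$ terms active at $x$ or at $x'$ is convex, has a
$4rd$-Lipschitz gradient, and agrees with $f$ to first order at both points.
Consequently, with $\beta=4rd$,
\begin{equation}\label{eq:CW}
f(x')\geqslant f(x)+\na f(x)\cdot(x'-x)+\frac1{2\beta}|\na f(x')-\na f(x)|^2,
\qquad x,x'\in E.
\end{equation}
We use the extension theorem of~\cite{ALM}: under~\eqref{eq:CW}, the convex envelope
$\tilde f$ of
\[
x'\mapsto\inf_{x\in E}\Big\{f(x)+\na f(x)\cdot(x'-x)+\frac\beta2|x'-x|^2\Big\}
\]
has a $\beta$-Lipschitz gradient, and $(\tilde f,\na\tilde f)=(f,\na f)$ on $E$. Since
no matrix is active at $0$, we have $\tilde f\geqslant0$. If some matrix is not good,
set $\tilde f=0$. In all cases $U(x)=|x|^2/2+\tilde f(x)$ belongs to the class of the
theorem.

\medskip
\emph{Step 3: distinct points see distinct matrices.}
If $G$ is good and of type $l$, then $\gamma(y_G>T)\leqslant\pi_l$, where $\pi_l$ is
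the probability that a Gamma variable of shape $j_l+1$ exceeds $T-1$. Since
$j_l\leqslant T-r^4$, Bernstein's inequality gives $\pi_l\leqslant e^{-cr^2}$.
By~\eqref{eq:gap}, $\sum_ln_l\pi_l\leqslant4r^{3/4}$. For two independent points of law
$\gamma$, the mean number of matrices active at both is thus at most
\[
\sum_ln_l\big(\pi_l^2+e^{-cr^8}\big)\leqslant e^{-r}.
\]
Consider $N'$ independent points of law $\gamma$, and compare with the \emph{ideal
model} in which a new Poisson family is drawn for each point. Given the points, each
has a region of active matrices. Resample the Poisson process on the part of this
region that meets the regions of the earlier points. This makes the $N'$ families of
active matrices independent. It couples the two models, and these families agree
except with probability at most $N'^2e^{-r}$.

Let $\alpha_\pm=\E\int e^{-f}\dd\gamma$. The probability that no matrix is active at a
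point of $\Sigma$ gives $\alpha_\pm\geqslant\frac12e^{-4r^{3/4}}$. The coupling with
$N'=2$ bounds the variance of $\int e^{-f}\dd\gamma$ by $4e^{-r}$.
With~\eqref{eq:E}, it follows that
\begin{equation}\label{eq:Fconc}
F=-\frac d2\ln(2\pi)-\ln\alpha_\pm+o(1)\qquad\text{in probability.}
\end{equation}

Generate the samples by rejection: propose $x\sim\gamma$, and accept it with
probability $e^{-\tilde f(x)}$. Take $N'=\lceil e^{r/4}\rceil$, and note that
$N\leqslant e^{r/8}$. With probability $1-o(1)$, all matrices are good, the first $N'$
proposals lie in $E$, the coupling succeeds, and at least $N$ of these proposals are
accepted. The law of the data is therefore within $o(1)$ in total variation of
$Q_\pm^{\otimes N}$, where $Q_\pm$ is the law of the data of one accepted proposal in
the ideal model with potential $|x|^2/2+f$.

\medskip
\emph{Step 4: comparison of $Q_+$ and $Q_-$.}
By the Laplace formula for Poisson processes, under $Q_\pm$ the point $x$ has density
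$\alpha_\pm^{-1}e^{-\Xi_\pm(\varrho)}$ with respect to $\gamma$, where
\[
\Xi_\pm(\varrho)=\int_T^\infty\big(1-e^{-\psi(y)}\big)\,b_\pm(y/\varrho)\,
\frac{\dd y}\varrho.
\]
Given $x$, the active values $y_G(x)$ form a Poisson process on $(T,\infty)$ with
intensity $e^{-\psi(y)}b_\pm(y/\varrho)/\varrho$. Given these values, the gradients
$\na y_G(x)=G^\top Gx/d$ are independent. The restriction of $G$ to $x^\perp$ is
independent of $Gx$, so the gradient attached to the value $y$ has the law of
\[
\frac{2y}{|x|^2}\,x+\sqrt{\frac{2y}d}\;\xi^\perp,
\]
where $\xi^\perp$ is standard Gaussian in $x^\perp$. This law does not depend on the
number of rows of $G$. Hence, given $x$ and the active values, the energy and the force
have the same law under both signs.

Let $x\in\Sigma$. If $T\leqslant y\leqslant T+1/4$, then $|y/\varrho-T|\leqslant1$. If
$y\geqslant T+1/4$, then $\psi(y)\geqslant d/(100T)\geqslant2r$. By~\eqref{eq:gap}
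and~\eqref{eq:flat}, the two intensities of active values differ by $O(e^{-r})$ in
$L^1$, and
\[
\Xi_+(\varrho)-\Xi_-(\varrho)=\Delta+O(e^{-r}).
\]
Under $Q_\pm$, the event $x\notin\Sigma$ has probability at most
$e^{-cr^8}/\alpha_\pm\leqslant e^{-r}$. We conclude that
\[
\|Q_+-Q_-\|_{TV}=O(e^{-r}),\qquad\ln(\alpha_-/\alpha_+)=\Delta+o(1).
\]

The laws of the data under the two signs are thus at total variation distance $o(1)$.
By~\eqref{eq:Fconc}, the free energies concentrate at two values whose distance is
$A+o(1)>3d^{1/100}$. The probabilities of $|\widehat F-F|>d^{1/100}$ under the two
signs must then add up to at least $1-o(1)$. One of them exceeds $1/3$, and so does
the conditional probability for some realization of $U$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In high dimension, what can be recovered after sampling depends on what has been kept.
Independent samples do not determine the weights of general smooth log-concave modes
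before their number reaches $\exp(d^{c})$, whatever density estimator is used. A
Langevin trajectory of quasi-polynomial length does determine them, because its
correlations encode the response of the system to a confinement that was never
applied.

This is a result on complexity, and we have not tested the estimator numerically. The
constants in~\eqref{eq:param} are far from practical, and the step size has to decrease
as a power of the budget. The super-polynomial cost comes from a single place, the
amplification of errors in~\eqref{eq:amplify}. We do not know whether a polynomial
number of steps suffices. Metropolized samplers with a fixed step size and the kinetic
Langevin dynamics at fixed friction are not covered either.

\end{document}
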